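# Tight Approximation Exponents for Paths and Cuts with Shared-Risk Options under the Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Trajanovski and Kuipers showed that shortest paths and minimum cuts admit no constant-factor approximation under deterministically correlated link weights, unless P=NP. For correlations caused by shared risk groups, they established NP-hardness only. We determine the best achievable ratios in a shared-risk model where each link is paid for through one of its *options*, an option being a set of at most $k$ groups. Ratios are measured in the numbers $N$ of nodes and $L$ of links. The number of options is unrestricted.

For every fixed $k\ge2$, we give a randomized $\tilde O(N^{1-1/k})$-approximation for the shortest path and a deterministic $\tilde O(L^{1-1/k})$-approximation for the minimum cut. For $k=1$, where a link fails as soon as one of its groups fails, the ratio for the cut is $\tilde O(\sqrt L)$. Assuming the randomized Exponential Time Hypothesis (ETH), none of these exponents can be lowered in polynomial time, even on series-parallel networks with unit group costs. For $k\ge2$, ordinary ETH suffices against deterministic algorithms.

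## I. Introduction

Links that share a duct, a power supply or a physical route do not have independent costs. Yang, Trajanovski and Kuipers [1] describe this by a *deterministic correlated model*, in which the joint cost of several links is the sum of their weights times a correlation coefficient. Their main result is that the shortest path and min-cut problems then have no constant-factor approximation, unless P=NP.

Their inapproximability proofs use arbitrarily large penalties, or a link whose addition lowers the total cost. Neither occurs with Shared-Risk Link Groups (SRLGs), where joint costs are monotone and subadditive. For SRLGs, the published bounds known to us leave a polynomial gap. Standard worst-case assumptions give subpolynomial hardness [3]–[5], and an average-case conjecture gives the exponent $1/4$ [10]. The algorithms have exponent $1/2$ or more.

We close this gap for networks whose links may offer several options. The results are listed below, for fixed $k$ and $\varepsilon>0$.

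- For $k\ge2$, ETH excludes the ratio $N^{1-1/k-\varepsilon}$ for the shortest path, while a randomized algorithm achieves $O(N^{1-1/k}\log^3N)$. This is the minimum color path problem used in [1], on multigraphs with at most $k$ colors per link. If $k$ is unbounded, ETH excludes $N^{1-\varepsilon}$.
- For $k\ge2$, ETH excludes the ratios $L^{1-1/k-\varepsilon}$ and $N^{2-2/k-\varepsilon}$ for the minimum cut. A deterministic algorithm matches both exponents.
- For $k=1$, randomized ETH excludes the ratio $L^{1/2-\varepsilon}$ for the minimum cut, and this exponent is also matched.
- All lower bounds come from one agreement lemma, which handles lists of partial assignments of any polynomial size.

These hypotheses are stronger than P≠NP. The hard instances also have many more options than links, so we claim no new lower bound for networks with one option per link.

Section II defines the model. Sections III and IV treat paths and cuts. Section V discusses earlier work, and Section VI concludes.

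## II. Correlated Link Weight Model

### A. The Shared-Risk Model with Options

**Definition 1.** A *$k$-option network* is a simple directed or undirected graph with $N$ nodes, $L$ links and terminals $s,t$, together with groups $g$ of positive integer cost $c(g)$. Each link has an explicit, nonempty list of *options*, and each option is a set of between $1$ and $k$ groups. A set $\Lambda$ of groups *activates* a link if it contains one of the link's options. Its cost is $c(\Lambda)=\sum_{g\in\Lambda}c(g)$.

The joint cost of a link set is the least cost of activating all its links. It is monotone and subadditive, so in the terms of [1] every correlation coefficient is at most $1$.

For paths, the options of a link can be drawn as parallel links, each carrying at most $k$ colors. A path then pays once for every color it meets, as in [1], [2].

For cuts, an option is a combination of events that brings the link down. With $k=1$, a link lies in several SRLGs and fails with any of them. Larger $k$ describes, for example, a logical link that is protected by $k-1$ backup routes.

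### B. Complexity Hypotheses

ETH states that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$ [11]. Randomized ETH states the same for bounded-error algorithms. We use the quasi-linear PCP theorem [12] (see [14, Theorem 6]), followed by the linear-size regularization in [13, Section 2.1].

**Fact 1.** There are constants $\gamma\in(0,1)$ and $c_0$, and a polynomial-time map from 3-CNF formulas with $M$ clauses to formulas $\psi$ with $n=O(M\log^{c_0}M)$ variables, with the following properties.

- Every clause of $\psi$ has three distinct variables, and every variable occurs in exactly five clauses.
- If the input is satisfiable, so is $\psi$.
- Otherwise $\psi$ is *$\gamma$-unsatisfiable*: every assignment violates at least a $\gamma$ fraction of its clauses.

By taking disjoint copies, we may assume $n\ge M$. Logarithms and entropies are binary. Hidden constants may depend on $k$ and $\varepsilon$.

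## III. Shortest Paths in Correlated Networks

**Definition 2.** Given a $k$-option network, the problem SP-$k$ asks for a minimum-cost set of groups that activates all links of some $s$–$t$ path.

### A. Agreement among Partial Assignments

Fix $\psi$ as in Fact 1, an integer constant $\beta$, and a density $p$ with $1/p$ an integer. Put $\xi=p^{3\beta}$. We use sets $S_j$ of variables, indexed by $j\in\mathcal J$. Write $S_J=\bigcap_{j\in J}S_j$, where $S_\emptyset$ contains all variables.

Let $\mathbf x=(x_1,x_2,x_3)$ be the variables of a uniformly random clause, in random order. Each $x_i$ is a uniformly random variable. A *pattern* is a triple $P=(J_1,J_2,J_3)$ of index sets, of size $|P|=\sum_i|J_i|$. We say that $\mathbf x$ *matches* $P$ if $x_i\in S_{J_i}$ for all $i$. The family $(S_j)$ is *uniform* if

$$\big|\Pr[\mathbf x\text{ matches }P]-p^{|P|}\big|\le\xi\qquad\text{whenever }|P|\le2\beta. \tag{3.1}$$

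In a uniform family, $|S_j|\le2pn$ for all $j$.

**Lemma 1.** Suppose $1/p\le(\log n)^{O(1)}$, and put each variable into each $S_j$ independently with probability $p$. If $\log(|\mathcal J|+1)\le\xi^2n/(100\beta)$, the family is uniform with probability $1-o(1)$. If $|\mathcal J|\le n^{O(1)}$ and $n$ is large, a uniform family can be found in deterministic polynomial time.

*Proof.* Let $D_P$ be the signed difference in (3.1). It has mean zero, and changing the memberships of one variable changes it by at most $3/n$. McDiarmid's inequality gives $\Pr[|D_P|>y]\le2e^{-2y^2n/9}$. There are at most $(|\mathcal J|+1)^{6\beta}$ patterns, so a union bound proves the first claim.

The tail bound also gives $\mathbb E D_P^{2i}=O(n^{-i})$ for fixed $i$. If $|\mathcal J|$ is polynomial and $i$ is a large constant, then $\mathbb E\sum_PD_P^{2i}<\xi^{2i}$. This sum is a polynomial in the membership bits with polynomially many monomials. The method of conditional expectations therefore finds bits for which the sum is below $\xi^{2i}$. ∎

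**Lemma 2.** Let the family be uniform. Let $P$ be a random pattern of size at most $\beta$, such that two independent copies share an index with probability at most $\xi$. Define
$$Y(\mathbf x)=\mathbb E_P\big[p^{-|P|}\,\mathbf 1(\mathbf x\text{ matches }P)\big].$$
Then $\mathbb E(Y-1)^2\le4p^\beta$.

*Proof.* By (3.1), $\mathbb EY\ge1-\xi p^{-\beta}$. Apply (3.1) also to the coordinatewise union of two patterns with no common index, and bound the other pairs trivially. This gives $\mathbb EY^2\le1+2\xi p^{-2\beta}$. The claim follows by expanding the square. ∎

Fix an integer $q$. A *state* $v$ consists of a nonempty set $J(v)$ of at most $q$ indices and an assignment to $S_{J(v)}$ that satisfies every clause contained in $S_{J(v)}$.

A *step* from $v$ to $v'$ is a set $E$ of at most $q$ indices such that $E\cap J(v)=\emptyset$, $E\supseteq J(v')$, and $v,v'$ agree on $S_{J(v)\cup E}$.

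**Lemma 3.** For all integers $q,C\ge1$ there is $\beta$ such that the following holds for all sufficiently small $p$ and all integers $d\ge p^{-7\beta}$. Let $(S_j)$ be uniform and let $\psi$ be $\gamma$-unsatisfiable. Let $V$ be a nonempty set of at most $d^C$ states whose index sets have equal size. Then some state of $V$ does not have $d$ pairwise disjoint steps to states of $V$.

*Proof.* Put $\eta=\gamma/100$, $a=\lceil20C/\eta\rceil$, $\beta=5q2^a$ and $r=1/\xi$. Suppose every state has $d$ disjoint steps, and fix such steps. Their targets are distinct. Choosing one of them uniformly defines a Markov chain on $V$. Let $(v_i)_{i\in\mathbb Z}$ be a stationary version of this chain, and let $E_i$ be the step from $v_{i-1}$ to $v_i$. We will extract an assignment that violates less than a $\gamma$ fraction of the clauses.

**Choosing a walk length.** The entropies $H_i=H(v_i\mid v_0)$ are nondecreasing for $i\ge0$ and are at most $C\log d$. Hence some $T\in\{1,2,4,\dots,2^{a-1}\}$ satisfies
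$$h:=H_{2T}-H_T\le (C/a)\log d.$$
Given $v_T$, draw a copy $(v'_0,\dots,v'_T)$ of $(v_0,\dots,v_T)$, independently of the rest of the chain. Thus $v'_T=v_T$. We have

$$I(v_T;v'_0\mid v_0)\le I(v_{2T};v'_0\mid v_0)+I(v_T;v'_0\mid v_0,v_{2T})\le2h. \tag{3.2}$$

Indeed, by data processing the first summand is at most $I(v_{2T};v_T\mid v_0)=h$. The second is at most $H(v'_0\mid v_{2T})-H(v'_0\mid v_T)$. This also equals $h$, because stationarity gives $H(v_0\mid v_i)=H_i$.

**The starting states nearly agree.** Call two states *far* if they differ on more than $4p^\beta n$ variables of their common domain.

Consider two $T$-step walks from $v$ and $v'$ to a common state. Their *trace* is the union of their steps, with $J(v)\cup J(v')$ removed. If the trace is $J$, then $|J|\le\beta$. Moreover $v,v'$ agree on $S_{J(v)\cup J(v')\cup J}$, since every step preserves the values there.

If $v,v'$ are far, none of their traces is empty. They also cannot have $r$ pairwise disjoint traces. Otherwise, apply Lemma 2 to $(J,\emptyset,\emptyset)$, with $J$ uniform among these traces. Every disagreement has $Y=0$, so there would be at most $4p^\beta n$ disagreements.

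For far states, let $Z(v,v')$ be the union of a maximal disjoint family of traces. It meets every trace, and its size is at most $2Tqr\le\sqrt d$ for small $p$. For other pairs, set $Z(v,v')=\emptyset$.

We use the following consequence of data processing for relative entropy. If an event has probability at most $d^{-1/2}$ under a law $\mathsf Q$, then its probability under a law $\mathsf P$ is at most

$$\frac{2\,(D(\mathsf P\|\mathsf Q)+1)}{\log d}. \tag{3.3}$$

For $1\le i\le T$, let $\mathsf P$ be the law of $(v'_0,v_0,\dots,v_i)$. Obtain $\mathsf Q$ by redrawing $v_i$ with a fresh step from $v_{i-1}$. The $d$ possible steps are disjoint, so under $\mathsf Q$ the step $E_i$ meets $Z(v_0,v'_0)$ with probability at most $d^{-1/2}$. The relative entropy is $I(v_i;v'_0\mid v_0,\dots,v_{i-1})$. By the chain rule, these quantities sum to $I(v_T;v'_0\mid v_0)$.

The same argument applies to the second walk. If $v_0,v_0'$ are far, some step of one of the two walks meets $Z(v_0,v'_0)$. By (3.2) and (3.3),
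$$\Pr[v_0,v'_0\text{ are far}]\le\frac{4(2h+T)}{\log d}.$$

**The starting states are spread out.** Let $Z'(v_T)$ consist of the indices $j$ with $\Pr[j\in J(v_0)\mid v_T]>1/(2rq)$. Its size is at most $2rq^2\le\sqrt d$.

We have $J(v_0)\subseteq E_0$ and $I(v_0;v_T\mid v_{-1})=H_{T+1}-H_T\le h$. Redrawing $v_0$ and applying (3.3) shows that $J(v_0)$ meets $Z'(v_T)$ with probability at most $2(h+1)/\log d$.

The two error probabilities sum to at most $10C/a+(4T+2)/\log d$, which is at most $\eta$ for small $p$. Fix a value of $v_T$ for which their conditional sum is at most $\eta$. Let $\mu$ be the law of $v_0$ given this value and given that $J(v_0)$ avoids $Z'(v_T)$. The last condition has probability at least $1/2$. Hence, for independent $v,v'\sim\mu$,

$$\Pr[v,v'\text{ are far}]\le4\eta,\qquad \Pr[J(v)\cap J(v')\ne\emptyset]\le\xi. \tag{3.4}$$

**Decoding.** Let $\rho=p^{|J(v)|}$, which is the same for all states. Call a clause *good* if, for $v\sim\mu$, it lies in $S_{J(v)}$ with probability at least $\rho^3/2$, and each of its variables does so with probability at least $\rho/2$. Apply Lemma 2 to the patterns $(J(v),J(v),J(v))$ and $(J(v),\emptyset,\emptyset)$. By Chebyshev's inequality, all but a $64p^\beta$ fraction of the clauses are good.

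Give each variable $x$ the value $v'(x)$, where $v'\sim\mu$ is conditioned on $x\in S_{J(v')}$. Use any value if that event has probability zero. If this assignment violates a clause, then on that clause it differs from every state containing the clause. So the expected fraction of violated clauses is at most
$$64p^\beta+12\rho^{-4}\Pr_{v,v',\mathbf x}\big[x_1,x_2,x_3\in S_{J(v)},\ x_1\in S_{J(v')},\ v(x_1)\ne v'(x_1)\big].$$

Pairs with intersecting index sets contribute at most $\xi$ to this probability. Pairs that are not far contribute at most $4p^\beta$. By (3.1) and (3.4), the remaining pairs contribute at most $4\eta(\rho^4+\xi)$. Since $\rho^{-4}p^\beta\le p$, the whole expression is at most $48\eta+136p$. This is less than $\gamma$ for small $p$, a contradiction. ∎

### B. Hardness of the SP-$k$ Problem

All our reductions use the same parameters. Starting from Fact 1, take $1/p=\lceil\log^{c_0+1}M\rceil$ and a prime $K\in[n,2n]$. Put $d=\lceil K^\delta\rceil$ for a constant $\delta>0$. Lemma 1 supplies a uniform family with $O(K)$ indices. For any fixed $q$ and $C$, Lemma 3 applies once $M$ is large.

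Each state with a single index becomes a group of cost $1$, called a *basic group*. There are $O(K2^{2pn})$ basic groups. Every instance below is built in time $K^{O(1)}2^{O(pn)}=2^{o(M)}$. A polynomial-time algorithm that separates its two cases would therefore decide 3-SAT in time $2^{o(M)}$.

**Theorem 1.** Fix $k\ge2$ and $\varepsilon>0$. Assuming ETH, SP-$k$ has no polynomial-time $N^{1-1/k-\varepsilon}$-approximation, even if the network is a single chain of links and all groups have cost $1$. Assuming randomized ETH, the same holds for randomized algorithms.

*Proof.* Take $\mathcal J=[k]\times[K]$. For every $(\alpha_1,\dots,\alpha_k)\in[K]^k$, create a link. Its options are the sets of $k$ basic groups, with indices $(1,\alpha_1),\dots,(k,\alpha_k)$, that agree pairwise on their common variables. If some link has no option, then $\psi$ is unsatisfiable and we stop. Otherwise, put the links in series, so that $N=K^k+1$.

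If $\psi$ is satisfiable, the $kK$ restrictions of a satisfying assignment activate every link.

Suppose $\psi$ is $\gamma$-unsatisfiable and $\Lambda$ activates every link. We claim that

$$|\Lambda|\ge K^k/d^{k-1}. \tag{3.5}$$

We may assume $|\Lambda|\le K^k$. For each link, select one option contained in $\Lambda$. By Lemma 3 with $q=1$ and $C=\lceil k/\delta\rceil$, some $v\in\Lambda$ agrees with members of $\Lambda$ at fewer than $d$ other indices. Selected options have distinct index tuples, so at most $d^{k-1}$ of them contain $v$. Delete $v$ and these options, and repeat with the remaining groups. All $K^k$ selected options are eventually deleted, which proves (3.5).

The gap is $\Omega(K^{(k-1)(1-\delta)})$. For $\delta<\varepsilon$ and large $M$, it exceeds $N^{1-1/k-\varepsilon}$. ∎

Letting $k$ be a large constant excludes the ratio $N^{1-\varepsilon}$ when $k$ is unrestricted.

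Theorem 1 also bears on the guarantee $1/\rho_{\min}$ that [1] proves for ignoring decreasing correlations, where $\rho_{\min}$ is the least coefficient. In our instances every link has weight $k$. By the inequality of arithmetic and geometric means, activating $f$ links requires at least $kf^{1/k}$ groups. Thus $1/\rho_{\min}\le K^{k-1}$, and ETH excludes the ratio $(1/\rho_{\min})^{1-\varepsilon}$.

### C. An Approximation Algorithm for the SP-$k$ Problem

We first set up notation that is also used for cuts. By trying powers of two, assume that a budget $B$ with $opt\le B\le2\,opt$ is known. Delete all options that contain a group of cost above $B$. Let $\Lambda^*$ be an optimal solution.

For an integer $Q\ge1$, put $\ell=\lfloor\log Q\rfloor+1$. The *scales* are $\kappa=1,2,4,\dots,2^{\ell-1}$. For an option $A$, let $A^\kappa$ consist of its groups of cost above $B/(2\kappa)$. A *piece* is a pair $(\kappa,I)$ such that $I=A^\kappa\ne\emptyset$ for some option $A$.

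Fewer than $2\kappa$ groups of $\Lambda^*$ cost more than $B/(2\kappa)$. Each of them lies in at most $(2\kappa)^{k-1}$ sets of at most $k$ such groups. Hence, for every scale $\kappa$,

$$\sum_{(\kappa,I)\text{ a piece},\ I\subseteq\Lambda^*}c(I)\le(2\kappa)^{k-1}B. \tag{3.6}$$

After a set $\Lambda$ has been bought, the *price* of a link is
$$\min_{A}\ \max\{c(g):g\in A\setminus\Lambda\},$$
where $A$ ranges over its options and $\max\emptyset=0$. A link with no remaining option has infinite price. All other prices are at most $B$. A link can be activated for at most $k$ times its price.

**Theorem 2.** For fixed $k\ge2$, SP-$k$ has an $O(N^{1-1/k}\log^3N)$-approximation that runs in expected polynomial time, on both directed and undirected networks.

*Proof.* Replace each undirected link by two arcs, and discard links with no remaining option. Take $Q=\lceil N^{1/k}\rceil$. Consider vectors $z$, indexed by pieces, that satisfy

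$$0\le z\le1,\qquad\sum_Ic(I)z_{\kappa,I}\le(2\kappa)^{k-1}B\quad\text{for all }\kappa. \tag{3.7}$$

By (3.6), the indicator $z^*$ of the pieces contained in $\Lambda^*$ is such a vector. Given any $z$ satisfying (3.7), we find either a cheap solution or an inequality that separates $z$ from $z^*$.

**Rounding.** Sample each piece $(\kappa,I)$ independently with probability
$$\min\{1,\ 6\ell(Q/\kappa)\ln(5N)\,z_{\kappa,I}\},$$
and buy the groups of all sampled pieces. Since $k\ge2$, the expected cost is $O(Q^{k-1}B\log^3N)$.

Let $D(v)$ be the distance from $s$ to $v$ under the resulting prices. If $D(t)\le2(\ell+1)NB/Q$, activate a shortest path. This adds $O(N^{1-1/k}B\log N)$ to the cost.

**Separation.** Otherwise, choose $\theta$ uniformly in $(0,D(t))$, and call $|D(v)-\theta|$ the *depth* of $v$. The expected number of nodes of depth at most $B/\kappa$ is at most $2NB/(\kappa D(t))$. By Markov's inequality and a union bound, some $\theta$ has at most $Q/\kappa$ such nodes for every $\kappa=1,2,4,\dots,2^\ell$. We find it by scanning the breakpoints $D(v)\pm B/\kappa$. Since $2^\ell>Q$, no node has depth at most $B/2^\ell$.

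Consider a link $(u,v)$ with $D(u)<\theta<D(v)$. Its price is at least $D(v)-D(u)$ and at most $B$. So the larger of its two depths lies in $(B/(2\kappa),B/\kappa]$ for a unique scale $\kappa$. Put $(\kappa,A^\kappa)$ into a family $F_\kappa$, for every option $A$ of the link. The price exceeds $B/(2\kappa)$, so these pairs are pieces and none of them was sampled.

Let $F=\bigcup_\kappa F_\kappa$. The optimal path contains one of the links just considered, so $z^*(F)\ge1$.

The family $F_\kappa$ is determined by listing the nodes of depth at most $B/\kappa$, with two bits for each. One bit gives its side of $\theta$, and the other says whether its depth exceeds $B/(2\kappa)$. Thus $F_\kappa$ is one of at most $(5N)^{Q/\kappa}$ families that are fixed before sampling. A fixed family of $z$-mass at least $1/(2\ell)$ is missed with probability at most $(5N)^{-3Q/\kappa}$. With probability at least $3/4$, no such family is missed at any scale, and then $z(F)<1/2$.

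**Termination.** With probability at least $3/4$, the sampled cost is at most four times its expectation. So each trial gives, with probability at least $1/2$, either a solution of the claimed cost or a violated inequality $z(F)\ge1$ that holds for $z^*$. Both outcomes can be checked, and we repeat until one occurs.

Use this procedure, together with (3.7), as the separation oracle of the ellipsoid method [20]. The inequalities have polynomial encoding length and are all satisfied by $z^*$. Within polynomially many calls, the method must therefore reach a point that is not separated, and that call returns a solution. Runs with a wrong budget are stopped after the same number of calls, or at once if $t$ is unreachable. ∎

## IV. Minimum Cuts in Correlated Networks

**Definition 3.** Given a $k$-option network, the problem MC-$k$ asks for a minimum-cost set of groups such that removing the activated links destroys all $s$–$t$ paths.

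### A. Min-Cut with Options of Size at Least Two

**Theorem 3.** Fix $k\ge2$ and $\varepsilon>0$. Assuming ETH, MC-$k$ has no polynomial-time $L^{1-1/k-\varepsilon}$-approximation, even on series-parallel networks with unit group costs. On general networks with general costs, it has no polynomial-time $N^{2-2/k-\varepsilon}$-approximation. Assuming randomized ETH, both claims hold for randomized algorithms.

*Proof.* Take the $K^k$ links from Theorem 1. For the first claim, replace each by a two-link $s$–$t$ path whose links both have its options. A set of groups gives a cut exactly when it activates all the original links. The gap is unchanged, and $L=2K^k$.

For the second claim, place the original links between distinct pairs of a bipartite graph with $\lceil K^{k/2}\rceil$ nodes on each side. Join $s$ to the left side and the right side to $t$. The only option of each new link is a private group of cost $K^k$. Any cheaper solution must activate all the original links. The gap is again unchanged, and $N=O(K^{k/2})$. Take $\delta<\varepsilon/2$. ∎

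### B. Min-Cut under Single-Event Failures

For $k=1$, an option cannot test whether two groups agree. We let the position of the cut announce hash values of partial assignments instead. The tests are nested in a tree, so that the network has size close to the square of the gap.

Fix an integer $m\ge4$. Use the parameters of Section III-B with $\delta=1/m$, and put
$$b=m(m+1),\qquad\Delta=K/d^2.$$

Take a complete $b$-ary tree of height $m$. The children of a tree node $u$ are $u1,\dots,ub$, and leaves have height $0$. The indices in $\mathcal J$ are the pairs $(\nu,\alpha)$, where $\nu$ is a leaf and $\alpha\in\mathbb F_K$.

For each $\mathbf y=(y_0,\dots,y_m)\in\mathbb F_K^{m+1}$, we build a *gadget* as follows.

1. Set $\alpha_{\rm root}=y_0$. If $u$ has height $h\ge1$, set $\alpha_{ui}=\alpha_u+iy_h$.
2. Let $J_u$ consist of the indices $(\nu,\alpha_\nu)$ for the leaves $\nu$ below $u$, and let $U_u=S_{J_u}$. Thus $U_u\subseteq U_{ui}$.
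3. For each internal $u$, choose a uniformly random function $\varphi_u:\{0,1\}^{U_u}\to[K]$. These choices are independent over all tree nodes and gadgets.
4. The *address* of an assignment $\sigma$ to $U_u$ is the list of values $\varphi_{u'}(\sigma|_{U_{u'}})$ at the proper ancestors $u'$ of $u$, starting from the root.
5. For a leaf $\nu$ and $\mathbf a\in[K]^m$, the *atom* $\Phi_\nu(\mathbf a)$ is true under $\Lambda$ if $\Lambda$ contains a basic group with index $(\nu,\alpha_\nu)$ and address $\mathbf a$.
6. For an internal $u$ of height $h$ and $\mathbf a\in[K]^{m-h}$, define
$$\Phi_u(\mathbf a)=\bigvee_{z\in[K]}\ \bigwedge_{i=1}^b\Phi_{ui}(\mathbf a,z).$$

The gadget is the formula at the root, with the empty address.

Turn the conjunction of all gadgets into a network. An atom becomes a two-link path, and each basic group that makes the atom true is a singleton option of both links. A disjunction becomes a series composition, and a conjunction becomes a parallel composition. Finally, give each link a private group of cost $1$ as one more option.

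The network is simple and series-parallel, and $L=2b^mK^{2m+1}$. A set of basic groups gives a cut exactly when it makes all gadgets true. This holds whether the links are undirected or oriented from $s$ to $t$.

For the analysis, fix a set $\Lambda$ of at most $\Delta^m$ basic groups. In each gadget, we define weights $w_u$ on the assignments to $U_u$. At a leaf, an assignment has weight $1$ if the corresponding group belongs to $\Lambda$, and weight $0$ otherwise. At an internal node $u$, put
$$f_i(\sigma)=\sum_{\tau:\ \tau|_{U_u}=\sigma}w_{ui}(\tau).$$
Call $\sigma$ *$i$-heavy* if $f_i(\sigma)\ge1/d$, and *shared* if it is $i$-heavy for at least two values of $i$. Set

$$w_u(\sigma)=\frac1\Delta\sum_{i=1}^bf_i(\sigma)+\mathbf 1(\sigma\text{ is shared}),\qquad W_u=\sum_\sigma w_u(\sigma). \tag{4.1}$$

The weights do not depend on the hash functions. They are positive only on restrictions of members of $\Lambda$.

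**Lemma 4.** If $\psi$ is $\gamma$-unsatisfiable and $M$ is large, then $W_{\rm root}<1$ in at least half of the gadgets.

*Proof.* Choose $\mathbf y$ uniformly. Fix a tree node $u$ of height $h\ge1$, and condition on $y_1,\dots,y_{h-1}$.

Call $(i,\alpha)\in[b]\times\mathbb F_K$ a *point*. The point $(i,\alpha_{ui})$ determines $J_{ui}$ and $w_{ui}$. Distinct points give disjoint index sets, each of size $b^{h-1}$.

The pair $(\alpha_u,y_h)$ is uniform in $\mathbb F_K^2$. It selects the *line* $\{(i,\alpha_u+iy_h):i\in[b]\}$, which determines $U_u$ and the shared assignments. Since $K$ is a prime larger than $b$, two distinct points lie on at most one line.

Each assignment of positive weight at a point is a state. Each member of $\Lambda$ gives rise to at most one such state, so there are at most $|\Lambda|\le d^{m^2}$ of them. Let $W$ be their total weight over all points.

Let $V$ be any set of these states. A pair (line, $\sigma$) is *witnessed* if states of $V$ at two different points of the line restrict to $\sigma$. If $v$ helps to witness a pair, then the indices of the other $b-1$ points form a step from $v$ into $V$. Different lines give disjoint steps, and $v$ determines $\sigma$ on each line.

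By Lemma 3 with $q=b^m$ and $C=m^2$, a nonempty $V$ has a state that helps to witness fewer than $d$ pairs. Deleting it and repeating shows that at most $d|V|$ pairs are witnessed.

Now put each state into $V$ independently with probability $\min\{1,dw\}$, where $w$ is its weight. Then $\mathbb E|V|\le dW$. Each pair with $\sigma$ shared is witnessed with probability at least $(1-1/e)^2>1/3$. So there are at most $3d^2W$ shared pairs over all $K^2$ lines.

Under our conditioning, $W=K\sum_i\mathbb EW_{ui}$. Averaging (4.1) over the lines and then removing the conditioning gives
$$\mathbb EW_u\le\Big(\frac1\Delta+\frac{3d^2}K\Big)\sum_i\mathbb EW_{ui}=\frac4\Delta\sum_i\mathbb EW_{ui}.$$
The expectations at the leaves sum to $|\Lambda|/K$. Therefore $\mathbb EW_{\rm root}\le4^m/K\le1/2$, and Markov's inequality finishes the proof. ∎

**Lemma 5.** A gadget with $W_{\rm root}<1$ is false under $\Lambda$ with probability $1-O(1/K)$ over its hash functions.

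*Proof.* Call $(u,\mathbf a)$ *light* if the assignments with address $\mathbf a$ have total $w_u$-weight below $1$. The root is light, and a light atom is false.

Let $u$ be internal. Condition on the hash functions of its proper ancestors, and suppose $(u,\mathbf a)$ is light. Consider only assignments $\sigma$ with address $\mathbf a$. By (4.1), none of them is shared, and $\sum_{i,\sigma}f_i(\sigma)<\Delta$. Fix $z\in[K]$. We bound two bad events.

First, fewer than $d\Delta=K/d$ assignments are heavy for some child. The probability that $\varphi_u$ sends at least $b$ of them to $z$ is at most $(K/d)^bK^{-b}\le K^{-m-1}$.

Second, for each $i$, let $X_i$ be the sum of $df_i(\sigma)$ over the assignments that are not $i$-heavy and have $\varphi_u(\sigma)=z$. This is a sum of independent variables in $[0,1]$, with mean at most $d\Delta/K\le1$. Hence $\mathbb Ee^{X_i}\le e^2$, and $\Pr[X_i\ge d]\le e^{2-d}$.

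Suppose fewer than $b$ heavy assignments are sent to $z$, and all $X_i<d$. Each heavy assignment is heavy for only one child. So for some $i$, no $i$-heavy assignment is sent to $z$. For this $i$, the pair $(ui,(\mathbf a,z))$ has weight $X_i/d<1$ and is light.

There are $O(K^m)$ triples $(u,\mathbf a,z)$. With probability $1-O(1/K)$, every light internal pair therefore has a light child for every $z$. Induction from the leaves then shows that the formulas of all light pairs are false. ∎

Lemmas 4 and 5 together give the lower bound.

**Theorem 4.** Fix $\varepsilon>0$. Assuming randomized ETH, MC-$1$ has no randomized polynomial-time $L^{1/2-\varepsilon}$-approximation, even on simple series-parallel networks with unit group costs.

*Proof.* If $\psi$ is satisfiable, take the $b^mK$ restrictions of a satisfying assignment. Following the hash values of this assignment shows that every gadget is true.

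Suppose $\psi$ is $\gamma$-unsatisfiable, and fix a set $\Lambda$ of at most $\Delta^m$ basic groups. By Lemmas 4 and 5, there are at least $K^{m+1}/2$ gadgets that are each false with probability at least $1/2$, independently of one another. By Chernoff's bound, more than $K^m$ gadgets are false, except with probability $\exp(-\Omega(K^{m+1}))$.

The number of choices for $\Lambda$ is
$$\exp\big(O(K^m(pn+\log K))\big)=\exp(o(K^{m+1})).$$
So with probability $1-o(1)$, every such $\Lambda$ leaves more than $K^m$ gadgets false. A private group affects only one gadget. Hence no set of at most $\Delta^m\le K^m$ groups gives a cut.

The gap is $\Delta^m/(b^mK)=\Omega(K^{m-3})$, while $L=O(K^{2m+1})$. It remains to choose $m$ with $(m-3)/(2m+1)>1/2-\varepsilon$. ∎

The theorem also holds for algorithms that output only the links of a cut. The greedy set cover algorithm recovers suitable groups at a loss of $O(\log L)$.

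### C. An Approximation Algorithm for the MC-$k$ Problem

**Theorem 5.** For fixed $k\ge2$, MC-$k$ has a deterministic polynomial-time $O(L^{1-1/k}\log L)$-approximation, and hence an $O(N^{2-2/k}\log N)$-approximation. MC-$1$ has an $O(\sqrt L\log L)$-approximation.

*Proof.* MC-$1$ is a special case of MC-$2$, so let $k\ge2$. Use the budget, pieces and prices of Section III-C, with $Q=\lceil L^{1/k}\rceil$. A link is *at scale $\kappa$* if its current price lies in $(B/(2\kappa),B/\kappa]$.

Buy the groups of a piece $(\kappa,I)$ whenever at least $Qc(I)/B$ links at scale $\kappa$ have an option $A$ with $A^\kappa=I$. Those links then leave scale $\kappa$ permanently. The process therefore stops after at most $\ell L$ purchases, of total cost at most $\ell LB/Q$.

Consider the optimal cut at that moment. Each of its links has an option inside $\Lambda^*$. By the stopping rule and (3.6), at most $Q(2\kappa)^{k-1}$ of these links are at scale $\kappa$. Those at no scale have price at most $B/Q$. The total price of the cut is therefore at most
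$$\sum_\kappa Q(2\kappa)^{k-1}\frac B\kappa+\frac{LB}Q=O(L^{1-1/k}B\log L).$$
Compute a conventional minimum cut under the prices, and activate it for at most $k$ times its price. The bound in $N$ follows from $L\le N^2$. ∎

### D. Instances with Polynomially Many Options

The instances above have superpolynomially many options in terms of $L$. A stronger hypothesis removes this feature. Randomized Gap-ETH (see [14, Conjecture 7] for the deterministic form) states that, for some $\gamma>0$, bounded-error algorithms need time $2^{\Omega(n)}$ to distinguish satisfiable from $\gamma$-unsatisfiable bounded-occurrence 3-CNF formulas.

**Theorem 6.** Assume randomized Gap-ETH. For every $k$, $\varepsilon$ and $c$ there is $c'$ such that no algorithm with running time $O((\text{input size})^c)$ achieves a ratio excluded in Theorems 1, 3 and 4, even on instances of size at most $L^{c'}$.

*Proof.* Regularize the formula as in Fact 1, at linear cost. Let $p$ be a small constant, and let $K$ be a prime within a factor $2$ of $2^{\xi^2n/(200\beta)}$. The random family in Lemma 1 is uniform with probability $1-o(1)$. The conditions $d\ge p^{-7\beta}$ and $pn+\log K=o(K)$ still hold, so the same proofs give the same gaps.

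The instances have size $K^{O(1)}2^{O(pn)}=2^{O(pn)}$, with hidden constants independent of $p$. For fixed $p$, this is polynomial in $L$, because $L\ge K$. Choosing $p$ small in terms of $c$ contradicts the hypothesis. ∎

## V. Related Work

### A. Routing with Shared Risks

Yuan *et al.* [2] proved the minimum color path problem NP-hard, and [1] uses this result for decreasing correlations. Coudert *et al.* [3] and Hassin *et al.* [4] proved subpolynomial inapproximability. Hassin *et al.* also gave an $O(\sqrt N)$-approximation for undirected multigraphs with one color per link. Theorem 2 keeps that exponent for directed networks and two colors per link.

For simple graphs with arbitrary color sets, Kumar [8] obtained the ratio $O(N^{2/3})$. Under ETH, Theorem 1 shows that this ratio cannot be extended to multigraphs with four colors per link.

On a chain, SP-$k$ is a case of Red-Blue Set Cover, whose approximation goes back to Carr *et al.* [9]. Chlamtáč *et al.* [10] gave the exponent $1/3$ in the number of sets, and hardness with exponent $1/4-\varepsilon$ under the Dense-vs-Random conjecture. Their parameter counts options, so their bounds are not comparable with ours.

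In Theorem 2, the use of sampling against all small cuts as a separation oracle follows the directed spanner algorithm of Berman *et al.* [19].

### B. Min-Cut with Shared Risks

For one label per link, Zhang *et al.* [5] gave an $O(\sqrt L)$-approximation and subpolynomial NP-hardness. Dutta *et al.* [7] studied overlapping labels, which is our MC-$1$. Theorem 5 follows the two-stage scheme of [4], [5], which buys popular labels and then solves a conventional instance.

Zhang and Tang [6] proved an integrality gap of $\Omega(L^{1/3-\varepsilon})$. Their combination of independent random gadgets with a union bound over label sets is also used in Theorem 4. Jegelka and Bilmes [16] proved a square-root lower bound for submodular cut costs given by an oracle. Theorem 4 concerns explicitly listed groups.

### C. Agreement Theorems

The closest earlier technique is that of Dinur and Manurangsi [14]. From them we take the use of satisfying assignments on random pieces of a gap formula as labels. Their agreement theorem has one assignment per set. Picking a random member of each list extends it to lists of size about $\sqrt K$, whereas the exponents here need lists as large as $K^{k-1}$ and $K^m$. Lemma 3 provides this.

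Manurangsi *et al.* [15] obtained square-root hardness for problems close to our case $k=2$, under the Strongish Planted Clique Hypothesis. The choice of $T$ in Lemma 3 is an entropy pigeonhole argument of the kind used in correlation rounding [17]. Controlling repeated colors along walks is in the spirit of Janzer [18].

## VI. Conclusion

Assuming randomized ETH, the best polynomial-time approximation exponent in $k$-option networks with $k\ge2$ is $1-1/k$. It is measured in nodes for paths and in links for cuts. For cuts under single-event failures, the exponent is $1/2$ in links. This sharpens the inapproximability result of [1] to exact exponents for a class of monotone, subadditive correlations.

We do not know whether the same lower bounds follow from P≠NP. Our arguments also leave open the best exponents when every link has only one option.
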